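# From Lyapunov Functions to Last-Iterate Rates for Popov-Type Algorithms for Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider solvable variational inequalities in Hilbert spaces whose operator is monotone and Lipschitz continuous on the whole space. We study all projection algorithms with constant coefficients and finite memory that evaluate the operator either once per iteration or only at affine combinations of projected points. Suppose that such an algorithm has a strict quadratic Lyapunov function, verified by the usual pairwise inequalities. We prove that its residual can then never grow by more than a constant factor. Consequently its last iterate has residual $O(1/\sqrt N)$ with no further restriction on the stepsize, and this order is exact. For $\mu$-strongly monotone operators the residual is halved every $O(1/\mu)$ iterations. As a by-product, restarts on regularized problems give every such algorithm the optimal residual rate $O(1/N)$.

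**Mathematics Subject Classification.** 47J20, 49J40, 65K15.

**Key Words.** Variational inequality; Popov's algorithm; Lyapunov function; last-iterate convergence; linear convergence.

## 1 Introduction

Throughout, $K$ is a nonempty closed convex subset of a real Hilbert space $H$, and $F:H\to H$ is monotone and $L$-Lipschitz continuous on $H$. The variational inequality $\mathrm{VI}(K,F)$ asks for $u^*\in K$ with

$$\langle F(u^*),u-u^*\rangle\ge0\quad\forall u\in K. \tag{1}$$

We assume that it has a solution.

The extragradient algorithm [10], Popov's algorithm [13] and their many variants are usually analysed in the same way. One finds a quadratic Lyapunov function, comparing the iterates with $u^*$, that decreases at each step by a multiple of a squared residual. Summation shows that the *best* of the first $N$ iterates has residual $O(1/\sqrt N)$, but it gives no rate for the *last* one. Hsieh et al. [9] remarked that the last iterate "requires significantly different techniques" from the ergodic average. Hai, Trinh and Vuong [8] took up this remark and used a new Lyapunov function to prove convergence of Popov's iterates for stepsizes $\lambda<\frac1{2L}$.

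Last-iterate *rates* have been obtained method by method. The first results [4, 5] assumed a Lipschitz Jacobian, and this assumption was removed in [6, 7]. For constrained problems, Cai, Oikonomou and Zheng [1] treated the extragradient algorithm and Popov's algorithm, the latter for $\lambda<\frac1{2L}$. Cai and Zheng [2] treated the projected reflected gradient method; see also [16, 19]. These proofs construct a second potential function that does not involve $u^*$, often with the help of a computer. Some need a smaller stepsize than the best-iterate analysis [7, 16].

The aim of this paper is to show that, for a large class of algorithms, the first Lyapunov function is enough. Popov's algorithm evaluates $F$ once per iteration, and only at projected points. Our class consists of the algorithms with constant coefficients that have either feature, where affine combinations of projected points are also allowed. The memory and the number of projections are arbitrary. If such an algorithm has a Lyapunov function in the sense of Definition 3.1, we prove that its residuals satisfy

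$$r_N\le C\,r_k\qquad(0\le k\le N),$$

with $C$ independent of $H$, $K$, $F$ and the starting point. The last iterate is therefore as good as the best one, up to a constant. This applies, for example, to the golden ratio algorithm in the whole parameter range of [14], to optimistic methods with delayed operator values, and to an inertial extragradient algorithm. It also shows that any enlargement of the range $\lambda<\frac1{2L}$ obtained from such a Lyapunov function carries the last-iterate rate with it.

The idea is to replace the solution in the Lyapunov function by a slow moving average of the iterates. The deviations from this average do not lie on the graph of $F$, but we show that they nearly satisfy the inequalities used to verify the Lyapunov function. Our notion of verification is that of automated Lyapunov analysis [18]. The frequency-domain bookkeeping comes from the theory of multipliers [11, 22], and the summation over scales resembles Widman's hole-filling argument [20].

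Section 2 collects the tools. Section 3 defines the algorithms and proves the main theorem. Section 4 treats strongly monotone operators and derives the $O(1/N)$ rate. Section 5 concludes.

## 2 Preliminaries

We use the following terms.

- $F$ is $\mu$-strongly monotone if $\langle F(u)-F(v),u-v\rangle\ge\mu\|u-v\|^2$ for all $u,v\in H$. Monotonicity is the case $\mu=0$.
- The normal cone at $u\in K$ is $N_K(u)=\{n:\langle n,u-v\rangle\ge0\ \forall v\in K\}$. The metric projection satisfies $x-P_K(x)\in N_K(P_K(x))$.
- The residual of $u\in K$ is $\operatorname{res}(u)=\operatorname{dist}(0,F(u)+N_K(u))$.

The next lemma is an analogue of Zarantonello's inequality for nonexpansive maps [23].

**Lemma 2.1** *Let $\bar y=\sum t_iy_i$ and $\bar f=\sum t_iF(y_i)$, where $t_i\ge0$, $\sum t_i=1$ and $\sum t_i\|y_i\|^2<\infty$. Then*

$$\|F(\bar y)-\bar f\|^2\le4L\sum_{i<j}t_it_j\langle F(y_i)-F(y_j),y_i-y_j\rangle .$$

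**Proof.** Denote the last sum by $s$. Put $e=F(\bar y)-\bar f$ and $x=\bar y-e/(2L)$. Then

$$0\le\sum t_i\langle F(x)-F(y_i),x-y_i\rangle=\langle F(x)-\bar f,x-\bar y\rangle+s\le-\frac{\|e\|^2}{2L}+\frac{\|e\|^2}{4L}+s.\qquad■$$

A *filter* is a scalar or matrix series $X(z)=\sum_{l\in\mathbb Z}X_lz^l$ with real, exponentially decaying coefficients. It acts on sequences of polynomial growth by $(Xy)^k=\sum_l X_ly^{k+l}$. It is *finite* if it has finitely many terms, and its adjoint is $X^*(z)=X(1/z)^T$. We write $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle_2$ for the norm and inner product of $\ell^2(\mathbb Z)$.

Let $\Delta=1-z^{-1}$. For $\rho\in[\frac12,1)$ put

$$\varepsilon=\frac{1-\rho}{\sqrt\rho},\qquad G=\frac{1-\rho}{1-\rho z^{-1}},\qquad D=\frac{1-G}{\sqrt\rho},\qquad g=G^*G,\qquad h=D^*D.$$

Thus $G$ is an exponential moving average. With $s=|\Delta|^2$ on the unit circle, direct calculation gives

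$$G\Delta=\varepsilon D,\qquad g=\frac{\varepsilon^2}{s+\varepsilon^2},\qquad g+h=1,\qquad g_l=\frac{1-\rho}{1+\rho}\rho^{|l|}. \tag{2}$$

A *linear expression* in finitely many vectors is a linear combination of them with real coefficients. A *quadratic form* is a real linear combination of their inner products. We often use the fact that a linear expression which vanishes whenever certain others vanish is a linear combination of them.

## 3 Convergence Analysis

Split $\{1,\dots,d\}$ into two nonempty *classes* $I_F$ and $I_K$, which label the evaluations and the projections of one iteration. A *block* is a family $\zeta=(y_i,w_i)_{i=1}^d$ of pairs in $H\times H$. It is *admissible* if $w_i=F(y_i)$ for $i\in I_F$, and $y_i\in K$, $w_i\in N_K(y_i)$ for $i\in I_K$.

**General Algorithm**

**Data:** $m_0\ge2$, numbers $\lambda_i>0$ for $i\in I_K$, and admissible blocks $\zeta^{1-m_0},\dots,\zeta^0$.

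**Step 0:** Set $k=1$.

**Step 1:** For $i=1,\dots,d$, form a linear expression $x_i^k$, with coefficients independent of $k$, in the entries of $\zeta^{k-m_0},\dots,\zeta^{k-1}$ and of $(y_j^k,w_j^k)$, $j<i$. Set

$$y_i^k=x_i^k,\ \ w_i^k=F(y_i^k)\quad(i\in I_F),\qquad y_i^k=P_K(x_i^k),\ \ w_i^k=\frac{x_i^k-y_i^k}{\lambda_i}\quad(i\in I_K).$$

**Step 2:** Increase $k$ by one and return to Step 1.

With $\lambda_i=0$ on $I_F$, the iterates satisfy the linear equations

$$y_i^k+\lambda_iw_i^k=x_i^k\qquad(i=1,\dots,d). \tag{3}$$

A *solution of* (3) is any sequence of blocks satisfying these equations, admissible or not. The *rest point* $\zeta(u,f)$ has all $y_i=u$, $w_i=f$ on $I_F$, and $w_i=-f$ on $I_K$. We always assume *consistency*: every rest point, viewed as a constant sequence, solves (3). The algorithm is *of Popov type* if at least one of the following holds.

- (P1) $I_F$ has one element.
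- (P2) For each $i\in I_F$, $x_i^k$ is an affine combination of points $y_j^l$ with $j\in I_K$.

Write $\tilde w_i=w_i$ on $I_F$ and $\tilde w_i=-w_i$ on $I_K$, and define

$$\eta^k=\big(y_i^k-y_j^{k-1},\ \tilde w_i^k-\tilde w_j^{k-1}\big)_{i,j},\qquad r_k^2=\sum_{l=k-m_0+2}^k\|\eta^l\|^2 .$$

Then $\eta^k=0$ exactly when $\zeta^k=\zeta^{k-1}$ is a rest point. For $j\in I_K$ and $i\in I_F$ we have

$$\operatorname{res}(y_j^k)\le\|F(y_j^k)+w_j^k\|\le L\|y_j^k-y_i^k\|+\|w_i^k+w_j^k\|\le2(L+1)r_k .$$

Fix $m\ge m_0$. A *window* consists of blocks $\zeta^{k-m},\dots,\zeta^k$ satisfying those equations (3) that involve only these blocks. Let $u^*,f^*$ be two more variables, standing for a solution and its operator value, and put $\zeta^*=\zeta(u^*,f^*)$. The *elementary forms* are

$$\langle w-w',y-y'\rangle, \tag{4}$$

$$L^2\|y-y'\|^2-\|w-w'\|^2, \tag{5}$$

$$\langle w,y-y'\rangle. \tag{6}$$

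Here $(y,w)$ and $(y',w')$ are pairs from the window or from $\zeta^*$. Both are of class $I_F$ in (4) and (5), and both are of class $I_K$ in (6). These forms are nonnegative along a run of the algorithm. An inequality $q\ge q'$ between quadratic forms is *certified* if, on all windows, $q-q'$ equals a sum of squared norms of linear expressions plus a nonnegative combination of elementary forms.

**Definition 3.1** A *Lyapunov function* is a quadratic form $V_k$ in $\zeta^{k-m+1}-\zeta^*,\dots,\zeta^k-\zeta^*$ and $f^*$, with coefficients independent of $k$, such that for some $c>0$ the inequalities

$$V_{k-1}-V_k\ge c\|\eta^k\|^2,\qquad V_k\ge c\|y_1^k-u^*\|^2 \tag{7}$$

are certified.

We write $a\lesssim b$ for $a\le Cb$, and $a=O(b)$ for $|a|\le Cb$. The constant $C$ may depend only on the coefficients of the algorithm, on $L$ and on the certificates. In particular it does not depend on $\varepsilon$.

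Lyapunov functions in the literature often come in the following slightly weaker form.

**Lemma 3.1** *Let $S_k$ be a sum of squares, and let $x^k$ be a linear expression equal to $u$ at each rest point $\zeta(u,f)$. Suppose that $V_{k-1}-V_k\ge S_k$, $V_k\ge c\|x^k-u^*\|^2$ and $\|\eta^{k-n'}\|^2\lesssim S_k+\dots+S_{k-n}$ are certified for some $c>0$ and $n,n'\ge0$. Then the algorithm has a Lyapunov function.*

**Proof.** The bound

$$\|\Delta y_i^k\|^2+\|\Delta w_i^k\|^2\lesssim\|x_i^k-y_i^{k-1}-\lambda_iw_i^{k-1}\|^2$$

is certified by one form (5) or two forms (6). By consistency and induction on $i$, the bound $\|\eta^k\|^2\lesssim r_{k-1}^2$ is certified too. Hence, for large $n$, the sum $S_k+\dots+S_{k-n+1}$ controls both $\|\eta^k\|^2$ and $\|x^k-y_1^k\|^2$ in the certified sense. Enlarge $m$ and add $\sum_{l=0}^{n-1}\frac{n-l}{n+1}S_{k-l}$ to $V_k$. The new function decreases by at least $(S_k+\dots+S_{k-n})/(n+1)$, and it satisfies (7). ■

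**Example 3.1** The following algorithms are of Popov type and satisfy Lemma 3.1. In each case the decrease controls the differences of the points, (5) controls those of the operator values, and (3) controls the remaining entries of $\eta$.

(a) *Popov's algorithm* $u^{k+1}=P_K(u^k-\lambda F(v^k))$, $v^{k+1}=P_K(u^{k+1}-\lambda F(v^k))$, with $0<\lambda<\frac1{2L}$. Let $\alpha=\lambda^2L^2$. By [8, Proposition 3.1], the function $\|u^k-u^*\|^2+\frac{8\alpha^2}{1+4\alpha}\|v^{k-1}-v^{k-2}\|^2$ decreases at the next step by at least a positive multiple of $\|u^k-v^k\|^2+\|u^{k+1}-v^k\|^2$. For monotone $F$, that proof uses only (4)–(6) and squares.

(b) *The golden ratio algorithm* [12] $\bar u^k=((\varphi-1)u^k+\bar u^{k-1})/\varphi$, $u^{k+1}=P_K(\bar u^k-\lambda F(u^k))$, with

$$0<\lambda L<\frac{\varphi(2\varphi+2-\varphi^2)}{2(\varphi+1)}\ \ (1<\varphi\le1+\sqrt2),\qquad0<\lambda L<\frac{\varphi(3-\varphi)}{2(\varphi-1)^2}\ \ (1+\sqrt2<\varphi<3).$$

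It has the form (3) because $\bar u^{k-1}=u^k+\lambda(n^k+F(u^{k-1}))$ with $n^k\in N_K(u^k)$. By [14, Lemma 2.2 and (2.16)], for some $b\ge0$ the function

$$\tfrac\varphi{\varphi-1}\|\bar u^k-u^*\|^2+b\|u^k-\bar u^{k-1}\|^2+\lambda L\|\Delta u^k\|^2$$

decreases at the next step by at least a positive multiple of $\|u^k-\bar u^{k-1}\|^2$. Again only (4)–(6) and squares are used. Note that $\Delta u^{k+1}=(u^{k+1}-\bar u^k)-(u^k-\bar u^{k-1})/\varphi$. The sublinear rates given for this algorithm in [12, 14, 15] concern the average or the best iterate.

(c) *Multi-step optimistic methods* $u^{k+1}=P_K(u^k-\lambda\sum_{j=0}^nc_jF(u^{k-j}))$, with $\sum c_j=1$, $\omega:=-\sum jc_j\ge1$, and $\lambda L$ small enough. Any fixed delay is allowed. Put $f^k=F(u^k)$, and let $n^k$ be the normal paired with $u^k$. Write $\sum c_jz^{-j-1}=1+(\omega-1)\Delta+\Delta^2q$ and set

$$x=u+\lambda q\Delta f,\qquad V_k=\tfrac12\|x^k-u^*\|^2+\lambda(\omega-1)\langle f^k,u^k-u^*\rangle .$$

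Since $\Delta x=-\lambda(n+f+(\omega-1)\Delta f)$, the decrease $V_{k-1}-V_k$ equals

$$\lambda\langle n^k+f^k,u^k-u^*\rangle+\lambda(\omega-1)\langle n^k,\Delta u^k\rangle+(\omega-\tfrac12)\|\Delta u^k\|^2$$

plus products of some $\lambda\Delta f^l$ with $\Delta u^k$ or $\lambda\Delta f^{l'}$. By (5), these products are bounded by $\lambda L$ times a fixed finite combination of squares $\|\Delta u^l\|^2$. For small $\lambda L$ they are absorbed by adding small multiples of such squares to $V_k$.

(d) *The inertial extragradient algorithm* $x^k=u^k+\alpha\Delta u^k$, $v^k=P_K(x^k-\lambda F(x^k))$, $u^{k+1}=P_K(x^k-\lambda F(v^k))$, with $\lambda>0$ and $0<8\alpha<1-\lambda L$. Let $a_k=\|u^k-u^*\|^2$ and $s_k=\|x^k-v^k\|^2+\|u^{k+1}-v^k\|^2$. The classical estimate $a_{k+1}\le\|x^k-u^*\|^2-(1-\lambda L)s_k$ shows that $a_k-\alpha a_{k-1}+2\alpha\|\Delta u^k\|^2$ decreases by at least $(1-\lambda L-8\alpha)s_k$ plus a positive multiple of $\|\Delta u^k\|^2$. This function is at least $(1-2\alpha)a_k$.

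From now on we fix an algorithm of Popov type with a Lyapunov function. The first certificate in (7) is an identity

$$V_{k-1}-V_k=c\|\eta^k\|^2+S_k+Q_k \tag{8}$$

on windows, where $S_k$ is a sum of squares and $Q_k$ is a combination of elementary forms with weights $\theta>0$. Since it is purely algebraic, we may use it with $u^*=f^*=0$, and we do so unless stated otherwise.

Each form (4) or (6) in $Q_k$ is then $\langle(aw)^k,(by)^k\rangle$ for finite row filters $a,b$. Summing over these forms, put

$$A=\sum\theta\,a^*b,\qquad\beta=A(1)\mathbf 1,\qquad\gamma=A(1)^T\mathbf 1 .$$

The filter $A$ is block diagonal with respect to the two classes, and its $I_F$ block is self-adjoint. Its coefficients satisfy $A_{ij,l}\le0$ unless $i=j$ and $l=0$. The number $\beta_i\ge0$ is the total weight of the forms that compare a pair $(y,w)$ of index $i$ with a pair $(y',w')$ of $\zeta^*$.

**Proposition 3.1**

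*(a) The equations (3) have exactly one constant solution with prescribed $y_i$, $i\in I_K$, and $w_i$, $i\in I_F$.*

*(b) No form (5) in $Q_k$ involves $\zeta^*$, $S_k$ vanishes at rest points, and $\gamma\ge0$. The sums of $\beta$ over $I_F$ and over $I_K$ are equal and positive.*

**Proof.** (a) There are $d$ equations and $d$ unknowns. If the prescribed entries vanish, all elementary forms are nonnegative and the left side of (8) is zero. So $\eta=0$, and the solution is the rest point $\zeta(0,0)$.

(b) At a rest point $\zeta(u,f)$, identity (8) reads

$$0=S+\Big(\sum_{I_F}\beta_i-\sum_{I_K}\beta_i\Big)\langle f,u\rangle+\theta_0\big(L^2\|u\|^2-\|f\|^2\big),$$

where $\theta_0$ is the total weight of the forms (5) involving $\zeta^*$. Taking first $f=0$ and then $u=0$ shows that $\theta_0=0$ and that every square in $S$ vanishes at rest points. Hence the two sums agree.

On $I_F$ we have $\gamma=\beta$. To treat $I_K$, let $f^*$ vary, with $\zeta-\zeta^*$ as the other variables. The choice $\zeta\equiv\zeta^*$ shows that $S_k$ does not involve $f^*$. On constant solutions, the terms of (8) containing $f^*$ therefore give

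$$\sum_{j\in I_K}(\theta_j-\gamma_j)\langle f^*,y_j-u^*\rangle=0,$$

where $\theta_j\ge0$ is the total weight of the forms (6) equal to $\langle f^*,y_j^l-u^*\rangle$. By (a) these $y_j$ are arbitrary, so $\gamma_j=\theta_j$.

Finally, we observe:

(∗) $Q_k$ cannot be constant in $k$ along a solution $y_i^k=k\delta+a_i$, $w_i^k=b_i$ with $\delta\ne0$.

Indeed, $V_k$ is then a quadratic polynomial in $k$. Its leading coefficient is the value of $V$ at $\zeta(\delta,0)$, which is at least $c\|\delta\|^2$ by the second certificate. Thus $V_{k-1}-V_k\to-\infty$, and (∗) follows from (8). By consistency and (a), such a solution exists. If $\beta=0$, then $Q_k$ is constant along it. Hence $\beta\neq0$. ■

We rescale $V$ so that $\beta$, and hence $\gamma$, has sum one on each class. Let $\Pi$ be the block diagonal matrix equal to $\beta\gamma^T$ on each class. Then $A(1)-\Pi$ has zero row and column sums. The forms (5) in $Q_k$ are $L^2\|(ay)^k\|^2-\|(aw)^k\|^2$ for finite row filters $a$ with $a(1)\mathbf 1=0$. Summing over these forms, define

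$$Q^\circ(y,w)=\langle w,(A(1)-\Pi)y\rangle+\sum\theta\big(L^2\|a(1)y\|^2-\|a(1)w\|^2\big).$$

This form depends only on differences within each class. Moreover,

$$Q^\circ=Q\le-c\|\eta\|^2\quad\text{on constant solutions of (3)}. \tag{9}$$

To see this, note that $Q=-c\|\eta\|^2-S$ and $Q^\circ$ are both unchanged when a rest point is added. We may thus assume that $\sum_{I_F}\beta_iw_i=0$ and $\sum_{I_K}\gamma_iy_i=0$, and then $\langle w,\Pi y\rangle=0$.

Choose a reference index in each class, and write $o$ for the reference index of the class under discussion. The next proposition is the only place where (P1) or (P2) is used.

**Proposition 3.2** *There are $\tau,\sigma\in\mathbb R^d$, equal on $I_F$, such that for all $\delta,\nu\in H$ the equations (3) have a solution with $\Delta y_i\equiv\delta$ and $\Delta\tilde w_i\equiv\nu$ for all $i$, along which*

$$y_i^\perp:=y_i-y_o-\tau_i\Delta y_o,\qquad w_i^\perp:=w_i-w_o-\sigma_i\Delta w_o$$

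*vanish for all $i$.*

**Proof.** We look for $y_i^k=k\delta+a_i$ and $\tilde w_i^k=k\nu+b_i$. By consistency, (3) becomes a linear system for $(a,b)$ that does not depend on $k$. Its homogeneous part describes the constant solutions. By linearity it suffices to treat two scalar cases.

Let $(\delta,\nu)=(1,0)$. Require that $a_1=0$, that $b=0$ on $I_F$, and that $b$ be constant on $I_K$. This leaves $d$ unknowns. A solution of the homogeneous system has $Q^\circ\ge0$, so by (9) it is a rest point, and hence zero. The system is therefore solvable, and we put $\tau_i=a_i-a_o$.

Let $(\delta,\nu)=(0,1)$. By Proposition 3.1(a) we may prescribe $a=0$ on $I_K$ and $b=\tau$ on $I_F$. Then $a$ is constant on $I_F$: this is trivial under (P1), and $a=0$ there under (P2). Put $\sigma_i=b_i-b_o$. ■

Write $t=(y^\perp,w^\perp)=(T_\tau y,T_\sigma w)$, where $T_\tau,T_\sigma$ are finite filters. The entries of $t^k$ are linear expressions in $\eta^k$. Let $\mathcal T$ be the space of values of $t$ on constant solutions of (3), and let $\pi$ be the orthogonal projection onto $\mathcal T^\perp$. By (9), $Q^\circ$ is negative definite on $\mathcal T$. So there is $c'>0$ with

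$$Q^\circ(t)\le-c'\|t\|^2+C\|\pi t\|^2\quad\text{for all }t. \tag{10}$$

Suppose that $\zeta^{k-m_0},\dots,\zeta^k$ satisfy (3) at time $k$, and that $\Delta\eta^l=0$ for $k-m_0+2\le l\le k$. These blocks are then the sum of a solution from Proposition 3.2 and a constant solution, so $\pi t^k=0$. If also $t^k$, $\Delta y_o^k$ and $\Delta w_o^k$ vanish, then $\eta^k=0$ by (9). Hence, whenever (3) holds at time $k$, with the same range of $l$ and with $o\in I_F$,

$$\pi t^k\text{ is linear in the }\Delta\eta^l,\qquad\eta^k\text{ is linear in the }\Delta\eta^l,\ t^k,\ \Delta y_o^k,\ \Delta w_o^k. \tag{11}$$

We now fix a run of the algorithm. Applying (7) with a solution $u^*$ and $f^*=F(u^*)$ gives $\sum_{k\ge0}r_k^2<\infty$. Put $\bar r=\sup_{k\ge0}r_k$. Extend the run to $\mathbb Z$ by

$$(y_i^k,w_i^k)=(y_o^{1-m_0},w_o^{1-m_0})\qquad(k\le-m_0).$$

All blocks are admissible, and $\|\eta^k\|\lesssim r_0$ for $k\le0$. The sequences $\Delta\zeta$, $\Delta\eta$, $t$ and all differences within a class vanish for $k\le-m_0$ and belong to $\ell^2(\mathbb Z)$.

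For $i,j$ in the same class define

$$B_{ij}(l)=\begin{cases}\frac12\sum_k\langle w_i^k-w_j^{k+l},y_i^k-y_j^{k+l}\rangle&\text{on }I_F,\\[2pt] \sum_k\langle w_i^k,y_i^k-y_j^{k+l}\rangle&\text{on }I_K.\end{cases}$$

Every term is nonnegative, and $B_{ij}(l)+B_{ji}(-l)=\langle w_i-z^lw_j,y_i-z^ly_j\rangle_2$. So $B_{ij}(l)$ is finite and grows at most quadratically in $l$. For a block diagonal filter $X$ put

$$\Gamma(X)=-\sum_{i,j,l}X_{ij,l}B_{ij}(l).$$

Call a row filter $a$ on one class *balanced* if $a(1)\mathbf 1=0$. In that case $ay,aw\in\ell^2$. Suppose that $X=\sum_n a_n^*b_n$ is a finite sum, that $a_n$ and $b_n$ are balanced on a common class, and that the $I_F$ block of $X$ is self-adjoint. Then

$$\Gamma(X)=\sum_n\langle a_nw,b_ny\rangle_2. \tag{12}$$

Indeed, expanding and using balance gives $\Gamma(a^*b)=\langle aw,by\rangle_2$ on $I_K$, and $\Gamma(a^*b)=\frac12(\langle aw,by\rangle_2+\langle bw,ay\rangle_2)$ on $I_F$. The Fourier transform of $by$ is $b\,\widehat{\Delta y}/\Delta$, and similarly for $aw$. By Parseval's identity the right side of (12) depends only on $X$. Exchanging $a_n$ and $b_n$ replaces $X$ by $X^*$, which proves (12).

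We shall estimate the following nonnegative quantities:

$$M=\Gamma(A-g\Pi),\qquad Z=\sum_{i,j,l}g_lB_{ij}(l),\qquad Z_0=\sum_{i,j}\sum_{|l|\le m+1}B_{ij}(l),$$

$$\mathcal E=M+\|D\eta\|_2^2+\|t\|_2^2,\qquad\mathcal N=\varepsilon\mathcal E+\|t\|_2\|GD\eta\|_2 .$$

Each class contributes a nonnegative amount to $M$, by the signs of $A$ and $\Pi$ and because $B_{ii}(0)=0$. Also $\mathcal N\lesssim\mathcal E$.

By (2), $|g_{l+n}-g_l|\lesssim\varepsilon g_l$ for bounded $n$. Thus, for a fixed finite filter $X$,

$$X(1)=0\quad\Longrightarrow\quad\Gamma(gX)=O(\varepsilon Z). \tag{13}$$

Suppose instead that $X(1)$ has zero row and column sums and that the $I_F$ block of $X$ is self-adjoint. Then $X-T_\sigma^*X(1)T_\tau$ vanishes at $z=1$. The rows of $T_\sigma$ and $T_\tau$ are balanced, and $\sigma=\tau$ on $I_F$. So (12) and (13) give

$$\Gamma(gX)=\langle Gw^\perp,X(1)Gy^\perp\rangle_2+O(\varepsilon Z). \tag{14}$$

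**Proposition 3.3** *For small $\varepsilon$ we have $Z_0\lesssim\mathcal E$ and $\varepsilon Z\lesssim\mathcal N$.*

**Proof.** Let $e_i$ be the coordinate vectors. Put $U=\frac12\sum a^*a$, summed over $a=e_i^T-z^le_j^T$ with $i,j$ in a common class and $|l|\le m+1$. Then $Z_0=\Gamma(U)=\Gamma(hU)+\Gamma(gU)$. Applying (12) to the first term and (14) to the second, we get

$$Z_0\lesssim\|D\eta\|_2^2+\|t\|_2^2+\varepsilon Z. \tag{15}$$

Now work in one class, of size $p$, and put $Y=\mathbf 1\mathbf 1^T-p^2\Pi$. The contribution of this class to $Z-p^2M$ is

$$\Gamma(-p^2A-Y)+\Gamma(hY),$$

and the first term is $O(Z_0)$. Let $T=T_\tau(1)=T_\sigma(1)=I-\mathbf 1e_o^T$. Since $\mathbf 1^TY\mathbf 1=0$, we have

$$Y=T^TY_1+Y_2T,\qquad Y_1=Y(I-T/2),\qquad Y_2=(I-T/2)^TY .$$

Hence $Y=T_\sigma^*Y_1+Y_2T_\tau+Y_3$, where $Y_3$ involves only $z^{-1},1,z$ and $Y_3(1)=0$. By (13),

$$\Gamma(hY_3)=\Gamma(Y_3)-\Gamma(gY_3)=O(Z_0+\varepsilon Z).$$

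On $I_F$ we have $Y_2=Y_1^T$, so (12) applies in both classes and gives

$$\Gamma\big(h(T_\sigma^*Y_1+Y_2T_\tau)\big)=\langle w^\perp,Y_1hy\rangle_2+\langle hw,Y_2y^\perp\rangle_2 .$$

Since $h=\varepsilon^{-1}D^*G\Delta$, this is $O(\varepsilon^{-1}\|t\|_2\|GD\eta\|_2)$. Adding the two classes, we obtain

$$Z\lesssim M+Z_0+\varepsilon Z+\varepsilon^{-1}\|t\|_2\|GD\eta\|_2 .$$

Insert (15) and absorb $\varepsilon Z$. This gives $\varepsilon Z\lesssim\mathcal N$, and then (15) gives $Z_0\lesssim\mathcal E$. ■

The next proposition shows that the Lipschitz inequalities nearly survive the removal of the moving average.

**Proposition 3.4** *Let $a=z^le_j^T-e_i^T$ with $i,j\in I_F$ and $|l|\le m$. For small $\varepsilon$,*

$$\|Daw\|_2^2+\|Ga(1)w^\perp\|_2^2\le L^2\big(\|Day\|_2^2+\|Ga(1)y^\perp\|_2^2\big)+C\sqrt{\mathcal E\mathcal N}.$$

**Proof.** Put $\kappa=l+\tau_j-\tau_i$. Replacing $a$ by $-z^{-l}a$ if necessary, we may assume $\kappa\ge0$. Let $b=a-\kappa G\Delta e_o^T$. We first show that

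$$\|by\|_2^2=\|Day\|_2^2+\|Ga(1)y^\perp\|_2^2+O(\mathcal N). \tag{16}$$

Put $\delta=\Delta y_o$ and $x=ay-\kappa\delta$, so that $by=x+\kappa(1-G)\delta$. Expanding the squares and using (2), we find

$$\|by\|_2^2-\|Day\|_2^2-\|Gx\|_2^2=-2\kappa\sqrt\rho\,\langle x,GD^*\delta\rangle_2-\kappa^2(1-\rho)\|D\delta\|_2^2 .$$

The sequence $x'=x-a(1)y^\perp=(z^l-1)y_j-l\delta$ is a finite filter of $\Delta\eta$. Hence $\|Gx'\|_2=\|G^*x'\|_2\lesssim\varepsilon\|D\eta\|_2$. It follows that the right side above is $O(\mathcal N)$, and that $\|Gx\|_2^2=\|Ga(1)y^\perp\|_2^2+O(\varepsilon\mathcal E)$. This proves (16). Because $\sigma=\tau$ on $I_F$, (16) also holds with $w$ in place of $y$.

Next put $\alpha=\kappa\varepsilon/\sqrt\rho$. By (2), $b=a+\alpha(G-1)e_o^T$, so

$$\frac{(by)^k}{1+\alpha}=\frac{y_j^{k+l}+\alpha(Gy_o)^k}{1+\alpha}-\frac{y_i^k+\alpha y_o^k}{1+\alpha}.$$

This is a difference of two convex combinations of evaluation points, and $(bw)^k/(1+\alpha)$ is the same difference for their operator values. Apply Lemma 2.1 to both combinations and sum over $k$. The sum of the squared errors is at most a constant times

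$$\alpha\sum_{n\ge0}(1-\rho)\rho^nB_{oj}(l+n)+\alpha^2\sum_ng_nB_{oo}(n)+\alpha B_{io}(0)\lesssim\varepsilon(Z+Z_0)\lesssim\mathcal N .$$

The Lipschitz continuity of $F$ now gives $\|bw\|_2\le L\|by\|_2+C\sqrt{\mathcal N}$. Square this inequality and use (16), which also shows that $\|by\|_2^2\lesssim\mathcal E$. ■

**Proposition 3.5** *We have $\Theta:=\|\Delta\eta\|_2^2+\|t\|_2^2+Z_0\lesssim r_0\bar r$.*

**Proof.** We estimate

$$J=\sum_kQ_k(D\zeta)+\sum_kQ^\circ\big((Gt)^k\big)$$

from both sides. By (12) and (14), the part of $J$ not coming from the forms (5) equals

$$\Gamma(hA)+\Gamma(g(A-\Pi))+O(\varepsilon Z)=M+O(\mathcal N).$$

Proposition 3.4 bounds the remaining part, so

$$J\ge M-C\sqrt{\mathcal E\mathcal N}. \tag{17}$$

Let $R^k$ be the defect in (3) for the extended run. It is zero for $k\ge1$, constant for $k\le-m_0$, and $O(r_0)$ everywhere. So the defect $DR=\varepsilon^{-1}G\Delta R$ of $D\zeta$ has $\ell^1$ norm $O(r_0/\varepsilon)$. Also $D\zeta\in\ell^2$ and $\sup_k\|(D\zeta)^k\|\lesssim\bar r/\varepsilon$. For arbitrary blocks, (8) holds up to inner products of defects with linear expressions in these blocks. Summing it over $\mathbb Z$ for $D\zeta$ yields

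$$\sum_kQ_k(D\zeta)\le-c\|D\eta\|_2^2+C\varepsilon^{-2}r_0\bar r .$$

By (11), $\pi t$ equals a finite filter of $\Delta\eta$, apart from errors $O(r_0)$ at a bounded number of times $k\le0$. Thus (10) and (2) give

$$\sum_kQ^\circ\big((Gt)^k\big)\le-c'\|Gt\|_2^2+C\varepsilon^2\|D\eta\|_2^2+Cr_0^2 .$$

Furthermore $\|t\|_2^2=\|Gt\|_2^2+\|Dt\|_2^2$ and $\|Dt\|_2\lesssim\|D\eta\|_2$. Comparison with (17) gives $\mathcal E\lesssim\sqrt{\mathcal E\mathcal N}+\varepsilon^{-2}r_0\bar r$, and therefore $\mathcal E\lesssim\mathcal N+\varepsilon^{-2}r_0\bar r$. We absorb the term $\varepsilon\mathcal E$ of $\mathcal N$ and obtain a constant $\varepsilon_0>0$ such that

$$\mathcal E\lesssim\|t\|_2\|GD\eta\|_2+\varepsilon^{-2}r_0\bar r\qquad(0<\varepsilon\le\varepsilon_0).$$

Using Young's inequality in two ways, we deduce

$$\|t\|_2^2\lesssim\|GD\eta\|_2^2+\varepsilon^{-2}r_0\bar r,\qquad\mathcal E\lesssim\|t\|_2^2+\varepsilon^{-2}r_0\bar r. \tag{18}$$

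The sequence $t$ does not depend on $\varepsilon$. Take $\varepsilon_j=2^{-j}\varepsilon_0$, with corresponding filters $G_j,D_j$. On the unit circle,

$$\sum_{j=1}^n|G_jD_j|^2\le\sum_{j=1}^n\min\Big\{\frac s{\varepsilon_j^2},\frac{\varepsilon_j^2}s\Big\}\le\frac83\min\Big\{1,\frac s{\varepsilon_n^2}\Big\}\le\frac{16}3|D_n|^2 .$$

Sum the first inequality of (18) over $j=1,\dots,n$, and then use the second one with $\varepsilon=\varepsilon_n$. This gives

$$n\|t\|_2^2\le C\|t\|_2^2+C\varepsilon_n^{-2}r_0\bar r,$$

with $C$ independent of $n$. Fixing $n\ge2C$, we get $\|t\|_2^2\lesssim r_0\bar r$. Now (18) with $\varepsilon=\varepsilon_0$ gives $\mathcal E\lesssim r_0\bar r$. The claim follows from Proposition 3.3 and $\|\Delta\eta\|_2\lesssim\|D\eta\|_2$. ■

We can now prove the main result.

**Theorem 3.1** *Consider a consistent algorithm of Popov type that has a Lyapunov function for the constant $L$. There is a constant $C$ with the following property. If $F$ is monotone and $L$-Lipschitz continuous on $H$, and $\mathrm{VI}(K,F)$ has a solution $u^*$, then every run satisfies*

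$$r_N\le Cr_k\qquad(0\le k\le N). \tag{19}$$

*Moreover $r_N=o(1/\sqrt N)$, and for $j\in I_K$ and $N\ge1$,*

$$\operatorname{res}(y_j^N)\le\frac{CR_0}{\sqrt N},\qquad R_0=\|F(u^*)\|+\max_{1-m_0\le l\le0}\|\zeta^l-\zeta(u^*,F(u^*))\|. \tag{20}$$

**Proof.** For $k>m$ the blocks $\Delta\zeta^{k-m},\dots,\Delta\zeta^k$ form a window, so both certificates apply to $\Delta\zeta$. We bound their terms as follows.

- The terms $\|\Delta\eta^k\|^2$ and $S_k(\Delta\zeta)$, and the forms (4) and (5) not involving $\zeta^*$, are bounded by finitely many squares $\|\Delta\eta^l\|^2$.
- A form (4) involving $\zeta^*$ becomes $\langle\Delta w_i^l,\Delta y_i^l\rangle$, which is twice a term of $B_{ii}(1)$.
- A form (6) becomes a combination of products $\langle\Delta w_i^l,\Delta y_j^{l'}\rangle$. Each is a signed sum of four terms of the series that make up $Z_0$.

So the absolute values of all these terms, summed over $k$, are $O(\Theta)$. By Proposition 3.1(b), no other terms occur on the right side of (8). Since $V_k(\Delta\zeta)\to0$, we conclude that $V_k(\Delta\zeta)=O(\Theta)$ for $k>m$.

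The second certificate may also contain forms (5) involving $\zeta^*$. These become $L^2\|\Delta y_i^l\|^2-\|\Delta w_i^l\|^2\ge0$. Therefore $\|\Delta y_1^k\|^2\lesssim\Theta$ for $k>m$. For $o\in I_F$ we have

$$\|\Delta y_o^k\|\le\|\Delta y_1^k\|+2\|\Delta\eta^k\|,\qquad\|\Delta w_o^k\|\le L\|\Delta y_o^k\| .$$

Hence (11) gives $\|\eta^k\|^2\lesssim\Theta$ for $k>m$. The same holds for $1\le k\le m$, because $\|\Delta\eta\|_2^2\le\Theta$. By Proposition 3.5,

$$\bar r^2\lesssim\Theta+r_0^2\lesssim r_0\bar r .$$

As $\bar r$ is finite, $\bar r\lesssim r_0$. Any $m_0$ consecutive blocks of a run are admissible initial data, so (19) follows.

Finally, apply (7) with the solution $u^*$ and $f^*=F(u^*)$ to get $c\sum_{k\ge m}\|\eta^k\|^2\le V_{m-1}$. One iteration is a Lipschitz map that fixes the constant history $\zeta^*$. So the blocks up to time $m$ lie within $O(R_0)$ of $\zeta^*$, and $\sum_{k\ge0}r_k^2\lesssim R_0^2$. By (19), $Nr_N^2\lesssim\sum_{k\ge N/2}r_k^2$, which proves the remaining claims. ■

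**Corollary 3.1** *For every algorithm in Theorem 3.1, the worst-case order $1/\sqrt N$ in (20) is exact.*

**Proof.** Let $K=H=\mathbb C$, viewed as $\mathbb R^2$, and let $F(y)=\mathrm i\vartheta y$ with $0<\vartheta\le L$. The normals vanish. A nonzero run $y_i^k=z^kY_i$ exists when $\chi(z,\mathrm i\vartheta)=0$, where $\chi$ is the determinant of (3), a polynomial with real coefficients.

For $\vartheta=0$ we have $w=0$. The constant solutions are then the rest points $\zeta(u,0)$, by (9). By (∗), there is no solution $y_i^k=k+a_i$. So $z=1$ is a simple root of $\chi(\cdot,0)$. The nearby root is $z=1+\mathrm ia\vartheta+O(\vartheta^2)$ with $a$ real, and $Y$ can be chosen so that $Y\to\mathbf 1$ as $\vartheta\to0$. Thus $|z|\ge1-C\vartheta^2$.

Take $\vartheta=L/\sqrt N$ with $N$ large. Then $R_0=O(1)$, while $\operatorname{res}(y_j^N)=\vartheta|z|^N|Y_j|$ is at least a positive constant times $1/\sqrt N$. ■

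**Remark 3.1** Monotonicity cannot be weakened to pseudo-monotonicity in (19). Let $K=H=\mathbb R$ and $F(x)=\min\{x,\delta+|x-2|\}$ with $\delta>0$. This operator is $1$-Lipschitz, and it is pseudo-monotone because it has the sign of $x$. Popov's algorithm with $\lambda<\frac12$, started at $2$, has $r_0=O(\delta)$ and converges to $0$ by [8, Theorem 3.1]. If (19) held, its steps and operator values would stay $O(\delta)$. It would then pass within $O(\delta)$ of the point $1$, where $F=1$. This is impossible for small $\delta$.

## 4 Linear Convergence Analysis

For strongly monotone operators, the estimates above give a contraction of the residual itself. The factor in front of the exponential does not depend on the modulus, and this is what makes restarts efficient.

**Theorem 4.1** *For every algorithm in Theorem 3.1 there are $C,c_0>0$ such that, if $F$ is $\mu$-strongly monotone and $L$-Lipschitz continuous on $H$ with $0<\mu\le L$, then every run satisfies*

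$$r_N\le Ce^{-c_0\mu N}r_0\qquad(N\ge0).$$

**Proof.** The problem has a solution by strong monotonicity. Proposition 3.5 and (19) give $\Theta\lesssim r_0^2$. For $o\in I_F$ we have

$$\mu\|\Delta y_o\|_2^2\le2B_{oo}(1)\le2\Theta .$$

By (11), $\sum_{k\ge0}r_k^2\lesssim r_0^2/\mu$, and then (19) yields $Nr_N^2\lesssim r_0^2/\mu$. So there is an integer $n=O(1/\mu)$ such that $r_n\le r_0/2$ for all admissible initial data. Iterate this estimate, and use (19) for the remaining steps. ■

We now combine the algorithm with Tikhonov regularization. Fix $u^0\in K$ and an integer $N_0$, and put

$$t_j=2^{-j},\qquad F_j(u)=(1-t_j)F(u)+t_jL(u-u^0),\qquad\alpha_j=\frac{1-t_{j+1}}{1-t_j}.$$

Start with $(p_1,n_1)=(u^0,0)$. Given $(p_j,n_j)$, fill the initial blocks with $(p_j,F_{j+1}(p_j))$ on $I_F$ and with $(p_j,\alpha_jn_j)$ on $I_K$. Run the algorithm on $\mathrm{VI}(K,F_{j+1})$ for $N_02^{j+1}$ iterations. Let $(p_{j+1},n_{j+1})$ be a pair of class $I_K$ from the last block.

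**Corollary 4.1** *For every algorithm in Theorem 3.1 there is $N_0$ with the following property. If $F$ is monotone and $L$-Lipschitz continuous on $H$, and $u^*$ solves $\mathrm{VI}(K,F)$, then $p_j$ is computed in fewer than $N_02^{j+1}$ iterations in total, and*

$$\operatorname{res}(p_j)\le6\cdot2^{-j}LR,\qquad R=\|u^0-u^*\|+\|F(u^0)\|/L .$$

**Proof.** The operator $F_j$ is $L$-Lipschitz and $t_jL$-strongly monotone. Let $u_j$ solve $\mathrm{VI}(K,F_j)$. Since $\langle F(u_j),u^*-u_j\rangle\le0$, we have $\langle u_j-u^0,u^*-u_j\rangle\ge0$. Hence $\|u_j-u^0\|\le R$.

We prove by induction that

$$\|F_j(p_j)+n_j\|\le t_jLR. \tag{21}$$

This holds for $j=1$. If it holds for $j$, strong monotonicity gives $\|p_j-u_j\|\le R$, so $\|p_j-u^0\|\le2R$. We also have $1\le\alpha_j\le\frac32$ and

$$F_{j+1}(u)-\alpha_jF_j(u)=(t_{j+1}-\alpha_jt_j)L(u-u^0).$$

Therefore

$$\|F_{j+1}(p_j)+\alpha_jn_j\|\le\tfrac32t_jLR+2t_jLR=7t_{j+1}LR .$$

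The initial residual $r_0$ of the next run is at most a constant times this quantity. By Theorem 4.1,

$$\|F_{j+1}(p_{j+1})+n_{j+1}\|\lesssim e^{-c_0LN_0}t_{j+1}LR .$$

This gives (21) for $j+1$ once $N_0$ is large enough. Finally,

$$\operatorname{res}(p_j)\le\frac{\|F_j(p_j)+n_j\|+t_jL\|p_j-u^0\|}{1-t_j}\le6t_jLR.\qquad■$$

**Remark 4.1** The order $1/N$ is optimal for first-order methods under the standard span assumption [21]. Anchoring techniques were developed for this problem in [3, 21], and particular anchored algorithms attain this order [2, 21]. Corollary 4.1 obtains it from any algorithm covered by Theorem 3.1, with the same coefficients and stepsize.

## 5 Conclusion

For algorithms of Popov type, a Lyapunov function in the sense of Definition 3.1 already implies the exact last-iterate rate $1/\sqrt N$. It also implies a contraction of the residual under strong monotonicity, and the rate $O(1/N)$ after restarts. No second potential function and no reduction of the stepsize are needed.

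The result has limits. Its constants are not explicit. It requires monotonicity and Lipschitz continuity on all of $H$, because Lemma 2.1 evaluates $F$ outside $K$. It does not cover Tseng's method [17], which satisfies neither (P1) nor (P2). Finally, it does not decide whether the bound $\frac1{2L}$ of [8] is tight. It shows that any improvement of this bound by such a Lyapunov function comes with all three conclusions above.
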